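# Smoothed complexity of ε-relaxation for convex cost generalized network flow problems with bounded prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bound of Tseng and Bertsekas for ε-relaxation on networks with positive gains contains a constant Γ that can be exponential in the number of nodes, even when the gains are random. We show that Γ can be replaced by a polynomial under three conditions. The prices are confined to an interval $[-P,P]$. Each scaling stage is restarted from lowered prices. The gain, a capacity factor, and the linear cost coefficient (in units of $P$) of each arc are independent with densities at most $\phi$. The graph, the supplies, and the underlying convex costs are arbitrary, with flows bounded by $U$. With probability $1-\eta$, the average number of iterations per stage is polynomial in the size of the graph, $\phi$, $1/\eta$, an upper bound on the gains, and $\ln(1+U/\sigma)$, where $\sigma$ is a tolerance on the supplies. The proof rests on a stability theorem for the prices satisfying ε-complementary slackness. That theorem fails if negative gains are allowed, and it fails if the gains are not random.

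## 1. Introduction

Let a directed graph have $N$ nodes and $A$ arcs, with parallel arcs allowed and loops excluded. Each node $i$ has a supply $s_i$. Each arc $e$ has a gain $\gamma_e>0$ and a closed proper convex cost function $f_e$. The *surplus* of node $i$ under a flow vector $x$ is

$$g_i:=s_i+\sum_{e\text{ into }i}\gamma_ex_e-\sum_{e\text{ out of }i}x_e,$$

and the generalized network flow problem is

$$\text{minimize } f(x):=\sum_ef_e(x_e)\quad\text{subject to } g_i=0\ \ \forall\, i.\tag{P}$$

For a price vector $p$ and an arc $e=(i,j)$, write $t_e(p):=p_i-\gamma_ep_j$. A pair $(x,p)$ satisfies *ε-complementary slackness* (ε-CS) if, for some vector $\delta$ with $\|\delta\|_\infty\le\epsilon$,

$$t_e(p)-\delta_e\in\partial f_e(x_e)\quad\forall\, e.\tag{1}$$

Tseng and Bertsekas [17] extended the ε-relaxation method of [3] to (P). With ε-scaling, their method makes $O(N\Gamma^2)$ price changes for each value of ε. The constant Γ is at least the gain of any simple path, and at least $1/(1-\gamma_C)$ for any simple cycle of gain $\gamma_C<1$. They report, however, that Γ did not seem to govern the running times on their randomly generated problems.

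Randomness does not make Γ small. In a complete graph with gains uniform on $[1-\beta,1+\beta]$, a greedy search finds, with high probability, a path of $\lfloor N/2\rfloor$ arcs whose gains all exceed $1+\beta/2$. Nor does a bound $P$ on the prices settle the matter directly, since it allows on the order of $P/\epsilon$ price rises per node. We ask whether bounded prices and random arc data together remove Γ while preserving the logarithmic dependence on ε.

We assume that

$$f_e(x_e)=\lambda_eh_e(x_e/\lambda_e)+c_ex_e,$$

where $h_e$ is any closed proper convex function with domain in $[-U,U]$. The factor $\lambda_e$ scales the capacity of the arc. For given $P>0$, $\bar\gamma\ge1$, and $\phi\ge1$, the variables

$$\lambda_e\in[1/2,1],\qquad\gamma_e\in(0,\bar\gamma],\qquad c_e/P\in[-2,2]$$

are all independent, with densities at most $\phi$.

The nominal supplies $\bar s_i$ are arbitrary fixed numbers. To break degeneracy, the method draws each $s_i$ independently and uniformly from $[\bar s_i,\bar s_i+\sigma]$. The tolerance $\sigma>0$ may be exponentially small, because $U$ and $\sigma$ enter our iteration bounds only through

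$$\Lambda:=2+\lceil\log_2(1+U/\sigma)\rceil.$$

We bound the prices in the usual way, by allowing a surplus of either sign at a penalty of $P$ per unit. Flow conservation is then replaced by

$$|p_i|\le P,\qquad g_i>0\Rightarrow p_i=P,\qquad g_i<0\Rightarrow p_i=-P\qquad\forall\, i.\tag{2}$$

A pair satisfying (1) and (2) is called *δ-optimal*, and is called an *ε-solution* if $\|\delta\|_\infty\le\epsilon$. Let $(x^*,p^*)$ be the 0-optimal pair of least norm, and define

$$D(\epsilon):=\max\{\|p-p^*\|_\infty\mid(x,p)\text{ is an ε-solution}\}.$$

Our main result (Prop. 2) is that, with probability $1-\eta$, the ratio $D(\epsilon)/\epsilon$ is bounded by a polynomial in $N,A,\phi,\bar\gamma,\Lambda,1/\eta$. The maximum in $D(\epsilon)$ is taken after the data are drawn, so the bound covers every choice that the method might make. It yields a polynomial bound for ε-relaxation with a modified rule for passing from one ε to the next (Prop. 3). The exponents are large, and we have not tried to optimize them.

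This is a smoothed analysis in the sense of Spielman and Teng [14], with bounded densities as in [2]. The closest earlier results on flows concern linear costs on ordinary networks, where it suffices to perturb the costs [4], [5]. For general linear programs, known analyses add noise to every matrix entry [8] or to the right-hand side [1]. Relative perturbations of the nonzero entries were proposed in [14], but the Klee–Minty examples [10] survive them, as noted in [1]. Our perturbation preserves the graph, and the flows may have exponentially different magnitudes. To our knowledge, no polynomial bound on price sensitivity or on ε-relaxation was known in this setting, even for linear costs. Interior point methods do solve (P) efficiently in the worst case, exactly for linear costs [6] and approximately for convex costs with suitable barriers [9]. We do not improve on their running times.

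We use Minty's parametrization of monotone graphs [12], the lattice theory of Topkis [16], and standard covering arguments [15, Chap. I]. Lemma 4 is a quantitative relative of Mignot's differentiability theorem for monotone operators [11]. The main new step is to relax the arcs one at a time, in increasing order of flow magnitude. Convexity controls the effect of each relaxation at the two ends of the arc, and monotonicity of the prices carries this control to all other nodes.

Section 2 describes the method and bounds its work in terms of $D$. Section 3 studies the network with one arc removed. Section 4 proves the main results, and Sect. 5 gives three examples that delimit them. Throughout, $|\cdot|$ is the Euclidean norm, $q_e$ is the conjugate of $f_e$, and $C$ denotes absolute constants.

## 2. The ε-relaxation method with shifted restarts

The δ-optimal pairs are the saddle points of $f(x)+\delta^Tx+p^Tg$ with $p\in[-P,P]^N$. They therefore form a nonempty product of compact convex sets [13, Sects. 36, 37]. Their price vectors are the minimizers over $[-P,P]^N$ of

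$$q^\delta(p):=\sum_eq_e(t_e(p)-\delta_e)-s^Tp.$$

We use the *up iteration* of [17, Sect. 2], with its parameter θ equal to $1/2$. Applied at a node with positive surplus, it pushes flow along an arc, pushes flow along a cycle, or raises the price of the node as far as ε-CS permits. We need the following facts from [17, Sect. 2 and Props. 2 and 4].

1. Up iterations preserve ε-CS and never lower a price. A node with negative surplus still has its initial price.
2. Each price rise is at least $\epsilon/(2\bar\gamma)$.
3. At most $O(N^2A)$ consecutive flow pushes occur without a price rise.

We truncate price rises at $P$. This preserves ε-CS and causes at most one exception to fact 2 per node.

**A trial with reference prices $\bar p$ and shift Δ**

*Step 1:* Set $p_i:=\ell_i:=\max\{\bar p_i-\Delta,-P\}$ for all $i$, and choose any $x$ satisfying ε-CS with $p$.

*Step 2:* While some node has $g_i>0$ and $p_i<P$, perform an up iteration at such a node. Stop with failure if any $p_i$ exceeds $\bar p_i+\Delta$.

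*Step 3:* Report success if $(x,p)$ satisfies (2), and failure otherwise.

**The method ($0<\bar\epsilon\le P$)**

Start with $\epsilon:=P$ and $\bar p:=0$. In each *stage*, run trials with $\Delta=\epsilon,2\epsilon,4\epsilon,\dots$ until one succeeds. If $\epsilon\le\bar\epsilon$, return its pair $(x,p)$. Otherwise set $\bar p:=p$, halve ε, and begin a new stage.

Unlike the method of [17], this one uses no down iterations. The idea of starting an ascending process below the equilibrium prices is familiar from auctions [7].

**Proposition 1.** *Let $T:=1+\lceil\log_2(P/\bar\epsilon)\rceil$ and $\epsilon_n:=2^{1-n}P$. For any realization of the data, the method returns an $\bar\epsilon$-solution after*

$$O\Big(N\bar\gamma\sum_{n=1}^T\big(1+D(\epsilon_n)/\epsilon_n\big)\Big)$$

*price rises. The same bound, multiplied by $N^2A$, holds for flow pushes.*

*Proof.* By fact 2, a trial makes $O(N\bar\gamma\Delta/\epsilon)$ price rises. We claim that it succeeds if $\Delta>\|\bar p-p^*\|_\infty+D(\epsilon)$.

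Run Step 2 without its failure test. By facts 2 and 3 it ends, at a pair $(x,p)$ satisfying (1) for some $\|\delta\|_\infty\le\epsilon$. We have $-g\in\partial q^\delta(p)$. Moreover, $g_i>0$ only if $p_i=P$, and $g_i<0$ only if $p_i=\ell_i$. Thus $p$ minimizes $q^\delta$ over $\prod_i[\ell_i,P]$.

Every minimizer over $[-P,P]^N$ differs from $\bar p$ by less than Δ in each coordinate, so it lies in this smaller box. Hence $p$ is itself a minimizer over $[-P,P]^N$, and $\|p-\bar p\|_\infty<\Delta$. Since prices only rise, the failure test is never met. Also, $p_i=\ell_i$ is possible only if $\ell_i=-P$. So (2) holds, which proves the claim.

In the first stage $\|\bar p-p^*\|_\infty\le P$, and in later stages $\|\bar p-p^*\|_\infty\le D(2\epsilon)$. Summing over the doubling values of Δ and using fact 3 gives the result. □

## 3. Sensitivity of the network with one arc removed

In this section and in the proof of Prop. 2, we rescale the costs so that $P=1$, and we fix a scalar $L\ge8$.

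Fix an arc $e=(i,j)$ and a scalar $u>0$. For $z=(z_i,z_j)\in\Re^2$, the *cut problem* $\mathcal C(z,\delta)$ consists of conditions (1) and (2) with arc $e$ deleted and with $s_i,s_j$ replaced by $u(z_i-p_i)$ and $u(z_j-p_j)$. It does not involve $s_i$, $s_j$, or the data of $e$.

The solutions of the cut problem are again saddle points, so they form a nonempty product set. Their price vectors attain the minimum in

$$W(z,\delta):=\min_{p\in[-1,1]^N}\Big\{\sum_{a\ne e}q_a(t_a(p)-\delta_a)-\sum_{k\ne i,j}s_kp_k+\frac u2\,|(p_i,p_j)-z|^2\Big\}.\tag{3}$$

All minimizers have the same $(p_i,p_j)$, which we denote by $\pi(z,\delta)$. The map $\pi(\cdot,0)$ is a proximal map and hence nonexpansive. The function $W$ is convex, and $(u(z-\pi(z,\delta)),-x)$ is a subgradient of it for every flow solution $x$.

A δ-optimal pair of the full network solves $\mathcal C(z,\delta)$ for

$$z_i=p_i+(s_i-x_e)/u,\qquad z_j=p_j+(s_j+\gamma_ex_e)/u.\tag{4}$$

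The next lemma is the only place in the proof of Prop. 2 where the sign of the gains matters.

**Lemma 1.** *The problem $\mathcal C(z,\delta)$ has a greatest and a least price solution, and both are nondecreasing in $z$.*

*Proof.* Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $\gamma_a>0$, the numbers $t_a(p\vee p')$ and $t_a(p\wedge p')$ lie between $t_a(p)$ and $t_a(p')$ and have the same sum. By convexity of $q_a$, the objective in (3) is submodular in $p$.

The only term coupling $p$ with $z$ is $-u(z_ip_i+z_jp_j)$. Therefore, if $z\le z'$ and $p,p'$ are corresponding minimizers, then $p\wedge p'$ is a minimizer for $z$ and $p\vee p'$ is a minimizer for $z'$ (cf. [16]). The sets of minimizers are compact, and the result follows. □

Let $1_a$ be the unit vector of arc $a$. We call $z$ *regular* if, for every $a\ne e$, every $|t|\le1/L$, and all flow solutions $x^0$ of $\mathcal C(z,0)$ and $x$ of $\mathcal C(z,t1_a)$,

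$$|x_a-x^0_a|\le L(|x^0_a|+\sigma)|t|.$$

Taking $t=0$ shows that $x^0$ is then unique.

**Lemma 2.** *A fixed $z$ fails to be regular with probability at most $C\phi A\Lambda/L$.*

*Proof.* Fix $a$ and all data except $c_a$. Let $\psi(y):=\operatorname{sign}(y)\ln(1+|y|/\sigma)$. By convexity of $W$, the value $\psi(x_a)$ is a nonincreasing, possibly multivalued, function of $c_a$. Its range lies in an interval of length $2\Lambda$.

By the Hardy–Littlewood maximal inequality, the values of $c_a$ at which some difference quotient of this function exceeds $L/2$ in magnitude have measure at most $C\Lambda/L$. At any other value, and for $|t|\le1/L$,

$$|x_a-x_a^0|\le(|x_a^0|+\sigma)\big(\exp(L|t|/2)-1\big)\le L(|x_a^0|+\sigma)|t|.$$

Multiply the measure by $\phi$ and sum over $a$. □

Regularity concerns one arc at a time. Convexity extends it to simultaneous changes on arcs with small flows.

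**Lemma 3.** *Let $z^0$ be regular, with flow solution $x^0$, and let $m_a:=|x_a^0|+\sigma$. Suppose that $\delta_a=0$ whenever $m_a>2u$, and that $d:=\|z-z^0\|_1+\|\delta\|_1\le1/(2L)$. Then every flow solution $x$ of $\mathcal C(z,\delta)$ satisfies*

$$|x_a-x_a^0|\le L(2u+m_a)d\quad\forall\, a\ne e.\tag{5}$$

*Moreover,*

$$|\pi(z,\delta)-\pi(z,0)|^2\le8Ld\,\|\delta\|_1.\tag{6}$$

*Proof.* We may assume $d>0$. For $v=(z-z^0,\delta)$, define

$$R(v):=W(z,\delta)-W(z^0,0)-u\big(z^0-\pi(z^0,0)\big)^T(z-z^0)+\delta^Tx^0.$$

This function is convex and nonnegative. Along either $z$-axis it is at most $ut^2/2$ at distance $|t|$, as is seen by keeping $p$ fixed in (3). Along the axis of arc $a$ it is at most $Lm_at^2/2$ for $|t|\le1/L$, by regularity.

The vector $2v$ is a convex combination of vectors of length $2d$ on the $z$-axes and on the axes of arcs with $m_a\le2u$. Hence $R(2v)\le4Lud^2$. Since $x_a^0-x_a$ is a component of a subgradient of $R$ at $v$,

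$$\pm d(x_a^0-x_a)\le R(v\pm d1_a)\le\tfrac12R(2v)+\tfrac12R(\pm2d1_a)\le L(2u+m_a)d^2.$$

This proves (5).

Now let $(x,p)$ and $(x',p')$ solve $\mathcal C(z,\delta)$ and $\mathcal C(z,0)$, with surpluses $g$ and $g'$. Monotonicity of the $\partial f_a$ gives

$$\delta^T(x-x')\le\sum_{a\ne e}t_a(p-p')(x_a-x_a')=-u|\pi(z,\delta)-\pi(z,0)|^2-(p-p')^T(g-g').$$

By (2), $(p-p')^T(g-g')\ge0$. By (5), applied to both $x$ and $x'$, we have $|x_a-x'_a|\le8Lud$ whenever $\delta_a\ne0$. This yields (6). □

## 4. Stability of the prices and complexity of the method

We will twice use the following observation. If $(\delta,s)$ ranges over a compact convex set, then the set of all $(\delta,s,x,p)$ satisfying (1) and (2) is connected. Indeed, it is compact, and it projects onto that convex set with nonempty convex fibers.

We first group the arcs by the magnitude of their optimal flows. For the analysis only, draw an independent $\nu$ uniformly from $[0,1)$, and define thresholds $H_l:=2^{l-\nu}\sigma$. Let $m_a:=|x_a^*|+\sigma$. Arc $a$ has *level* $l$ if $H_l\le m_a<H_{l+1}$. All levels lie in $\{0,\dots,\Lambda-1\}$.

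Fix an arc $e=(i,j)$ and a level $l$, and consider the cut problem with $u:=2^l\sigma$. If $e$ has level $l$, then $u/2\le m_e\le2u$. If also $l\ge2$, then $|x_e^*|\ge u/4$. Define

$$b:=(\lambda_e,\gamma_e,c_e)\ \text{ if }l\ge2,\qquad b:=(s_i/u,\,s_j/u,\,c_e)\ \text{ if }l\le1.$$

Condition on all other random variables. The cut problem is then fixed, and $b$ has density at most $4\phi^3$. Let $\mathcal B$ be the set of values of $b$ for which $e$ has level $l$.

The points $(\xi,\tau)$ of the graph of $\partial h_e$ are parametrized by $w=\xi/u+\tau\in\Re$, and both $\xi(w)/u$ and $\tau(w)$ are nonexpansive [12]. We assign to a δ-optimal pair the *coordinates* $\omega=(z_i,z_j,w)$, where $z$ is given by (4) and $w$ corresponds to

$$\xi=x_e/\lambda_e,\qquad\tau=t_e(p)-c_e-\delta_e.$$

Let $\omega^*=(z^*,w^*)$ be the coordinates of $(x^*,p^*)$. Writing $\pi=\pi(z,0)$, we measure the mismatch between arc $e$ and the rest of the network by

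$$F(\omega,b):=\begin{pmatrix}z_i-\pi_i-(s_i-\lambda_e\xi(w))/u\\ z_j-\pi_j-(s_j+\gamma_e\lambda_e\xi(w))/u\\ \pi_i-\gamma_e\pi_j-c_e-\tau(w)\end{pmatrix}.$$

The equation $F(\omega,b)=v$ says exactly that ω is the coordinate vector of a 0-optimal pair for the modified data $s_i+uv_1$, $s_j+uv_2$, $c_e+v_3$. Hence $F(\omega^*,b)=0$, and each set $\{\omega\mid|F(\omega,b)|\le r\}$ is connected.

For a sufficiently large $K=C\bar\gamma$, we have

$$|F(\omega,b)-F(\omega',b)|\le K|\omega-\omega'|,\tag{7}$$

$$|b-b'|\le K|F(\omega,b)-F(\omega,b')|\quad\text{if }l\le1\text{ or }|\xi(w)|\ge u/8.\tag{8}$$

Inequality (7) follows from nonexpansiveness, and (8) is immediate for $l\le1$. For $l\ge2$, let $v:=F(\omega,b)-F(\omega,b')$. The three components give, in turn,

$$|\lambda_e-\lambda_e'|\le8|v_1|,\qquad|\gamma_e-\gamma'_e|\le16(|v_2|+\bar\gamma|v_1|),\qquad|c_e-c'_e|\le|v_3|+|\gamma_e-\gamma_e'|.$$

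Finally, for $b\in\mathcal B$ we have $|x_e^*|\le2u$ and $|w^*|\le7+\bar\gamma$. By (4), we may therefore take $K$ so large that the unit ball about $\omega^*$ lies in the fixed cube Ω of side $K$ centered at $(\bar s_i/u,\bar s_j/u,0)$.

Call $b\in\mathcal B$ *stable* if $|\omega-\omega^*|\le L|F(\omega,b)|$ whenever $|\omega-\omega^*|\le1/8$.

**Lemma 4.** *Conditionally on the variables other than $b$:*

(a) $\Pr(b\in\mathcal B,\ \omega^*\in Y)\le C\phi^3K^6\operatorname{vol}(Y)$ *for every measurable $Y\subset\Re^3$;*

(b) $\Pr(b\in\mathcal B,\ b\text{ is not stable})\le C\phi^3K^9/L$.

*Proof.* (a) For $b,b'\in\mathcal B$, inequalities (8) and (7) give

$$|b-b'|\le K|F(\omega^*(b),b')|\le K^2|\omega^*(b)-\omega^*(b')|.$$

So $b$ is a $K^2$-Lipschitz function of $\omega^*$. Such a function increases volume by a factor of at most $K^6$.

(b) If $b$ is not stable, there are ω and $r_b>0$ with $|\omega-\omega^*|=Lr_b\le1/8$ and $|F(\omega,b)|<r_b$. The connected set $\{|F(\cdot,b)|\le r_b\}$ contains $\omega^*$ and ω. It therefore contains points at distances $0,2r_b,\dots,2(\lfloor L/2\rfloor-1)r_b$ from $\omega^*$.

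The open balls of radius $r_b$ about these points are disjoint, so their union $Y_b$ has volume at least $Lr_b^3$. The set $Y_b$ lies within distance $1/8$ of $\omega^*$. Hence $Y_b\subset\Omega$, and (8) applies at each of its points. By (7), $|F(\cdot,b)|\le2Kr_b$ on $Y_b$. Consequently,

$$Y_b\cap Y_{b'}\ne\emptyset\ \Rightarrow\ |b-b'|\le2K^2(r_b+r_{b'}).$$

Consider the closed balls of radius $2K^2r_b$ about the unstable values $b$. By the Vitali covering lemma, there is a countable disjoint subfamily whose fivefold enlargements cover all unstable values. The corresponding sets $Y_b$ are disjoint, so $\sum Lr_b^3\le K^3$ over this subfamily. The unstable values thus have outer measure at most $CK^6\sum r_b^3\le CK^9/L$. □

We can now bound the movement at the two ends of $e$.

**Lemma 5.** *Suppose that $b\in\mathcal B$ is stable, that $z^*$ is regular, and that*

$$\rho:=36K^2L^3A\epsilon<1/(8L).$$

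*If $\|\delta\|_\infty\le\epsilon$ and δ vanishes on all arcs of level greater than $l$, then the coordinates of every δ-optimal pair satisfy $|\omega-\omega^*|\le\rho$.*

*Proof.* As δ ranges over the stated set, the coordinates form a connected set containing $\omega^*$. It therefore suffices to exclude the case where $r:=|\omega-\omega^*|$ lies in $(\rho,1/(8L)]$.

In that case $A\epsilon\le r$. Arcs of level at most $l$ have $m_a\le2u$, so Lemma 3 applies with $z^0=z^*$ and $d\le3r$. Thus $y:=\pi(z,\delta)-\pi(z,0)$ satisfies $|y|^2\le24LA\epsilon r$. By the definition of the coordinates,

$$F(\omega,b)=(y_i,\ y_j,\ \delta_e-y_i+\gamma_ey_j).$$

Stability now gives

$$r\le L(K|y|+\epsilon)\le6KL\sqrt{LA\epsilon r}.$$

Hence $r\le\rho$, a contradiction. □

**Proposition 2.** *Assume the model of Sect. 1. For $\eta\in(0,1)$, let*

$$\hat\Gamma:=C\,NA^{12}\Lambda^{11}\phi^{23}\bar\gamma^{56}\eta^{-6}$$

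*with a sufficiently large absolute constant $C$. For any fixed positive $\epsilon_1,\dots,\epsilon_T$, with probability at least $1-\eta$,*

$$\frac1T\sum_{n=1}^T\frac{D(\epsilon_n)}{\epsilon_n}\le\hat\Gamma.$$

*Proof.* Let $\mathcal E$ be the event that the following conditions hold.

(i) The 0-optimal price vector is unique.

(ii) $|m_a-H_l|>(m_a+H_l)/L$ for every arc $a$ and every integer $l$.

(iii) For every arc $e$, taken with its own level, $b$ is stable and $z^*$ is regular.

The 0-optimal price vectors are the subgradients of the penalized optimal cost, which is a finite convex function of $s$. Since $s$ has a density, (i) holds almost surely. By the choice of ν, (ii) fails with probability at most $CA/L$.

For fixed $e$ and $l$, the set of irregular $z$ does not depend on $b$. By Lemma 2, the points of Ω with irregular $z$ have expected volume at most $CK^3\phi A\Lambda/L$. Applying Lemma 4 and summing over $e$ and $l$, we obtain

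$$\Pr(\text{not }\mathcal E)\le C\phi^4K^9A^2\Lambda^2/L.\tag{9}$$

The event $\mathcal E$ does not depend on ε. We will show that, for every $\epsilon>0$,

$$\mathbb E[1_{\mathcal E}D(\epsilon)]\le C\phi^3K^{11}NA^2\Lambda L^5\epsilon.\tag{10}$$

If $\rho\ge1/(8L)$, this follows from $D(\epsilon)\le2\le16L\rho$. So assume $\rho<1/(8L)$.

*Relaxing one arc at a time.* Fix a node $k$. For a set $S$ of arcs, let $\Psi(S)$ be the largest value of $p_k$ among δ-optimal pairs with δ supported on $S$ and $\|\delta\|_\infty\le\epsilon$. Order the arcs by increasing level, breaking ties by a fixed numbering. Let $S_e$ be the set of arcs that precede $e$. On $\mathcal E$ we have $\Psi(\emptyset)=p_k^*$, so the largest value of $p_k-p_k^*$ over all ε-solutions is

$$\sum_e\big(\Psi(S_e\cup\{e\})-\Psi(S_e)\big).\tag{11}$$

Fix $e$ and $l$, and condition on the variables other than $b$. For a set $S$ not containing $e$, let $\Phi_S(z)$ be the largest value of $p_k$ among solutions of $\mathcal C(z,\delta)$ with δ supported on $S$ and $\|\delta\|_\infty\le\epsilon$. The function $\Phi_S:\Re^2\to[-1,1]$ does not depend on $b$, and it is nondecreasing by Lemma 1. With $\mathbf 1:=(1,1)$, we claim that on $\mathcal E\cap\{b\in\mathcal B\}$,

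$$\Psi(S_e\cup\{e\})\le\Phi_{S_e}(z^*+\rho\mathbf 1),\qquad\Psi(S_e)\ge\Phi_{S_e}(z^*-\rho\mathbf 1).\tag{12}$$

The first inequality follows from (4), Lemma 5, and monotonicity.

For the second, take any δ supported on $S_e$ with $\|\delta\|_\infty\le\epsilon$, and any δ-optimal pair $(x,p)$. Its coordinates satisfy $z\ge z^*-\rho\mathbf 1$ by Lemma 5. Let $\hat p$ be the greatest price solution of $\mathcal C(z,\delta)$. It agrees with $p$ at $i$ and $j$, and the solutions of the cut problem form a product set. Hence $(x,\hat p)$ is δ-optimal, and $\hat p_k\le\Psi(S_e)$. By Lemma 1, $\hat p$ dominates every price solution of $\mathcal C(z^*-\rho\mathbf 1,\delta)$. This proves (12).

*Removing the dependence of $S_e$ on $b$.* Divide the $z$-plane into squares of side $\zeta:=1/(8L^2)$. Suppose that $\mathcal E$ holds for both $b,b'\in\mathcal B$, and that $z^*(b)$ and $z^*(b')$ lie in the same square. By (5) with $\delta=0$, for $a\ne e$ and $H\in\{H_l,H_{l+1}\}$,

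$$|m_a(b')-m_a(b)|\le\frac{2u+m_a(b)}{4L}\le\frac{H+m_a(b)}L.$$

By (ii), $m_a(b)$ and $m_a(b')$ lie on the same side of each of these two thresholds. So $S_e$ is the same for $b$ and $b'$. On $\mathcal E\cap\{b\in\mathcal B\}$, each square is therefore associated with at most one set $S$.

*Averaging.* If $\chi:\Re\to[-1,1]$ is nondecreasing, then $\int(\chi(t+\rho)-\chi(t-\rho))\,dt\le4\rho$. Shifting one coordinate at a time, we get for any square $Q$ and any $S$

$$\int_Q\big(\Phi_S(z+\rho\mathbf 1)-\Phi_S(z-\rho\mathbf 1)\big)\,dz\le8\rho\zeta.$$

At most $C(K/\zeta)^2$ squares meet the projection of Ω, and $w$ ranges over an interval of length $K$. By (12) and Lemma 4(a), the expectation of the term of $e$ in (11), restricted to $\mathcal E\cap\{b\in\mathcal B\}$, is at most

$$C\phi^3K^6\cdot K\cdot(K/\zeta)^2\cdot\rho\zeta\le C\phi^3K^{11}L^5A\epsilon.$$

The largest value of $p_k^*-p_k$ is treated in the same way, using least price solutions. Summing over $l$, $e$, $k$, and both signs proves (10).

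Finally, choose $L=C\phi^4K^9A^2\Lambda^2/\eta$ so that (9) is at most $\eta/2$. Apply Markov's inequality to $1_{\mathcal E}\sum_nD(\epsilon_n)/\epsilon_n$, using (10) and $K=C\bar\gamma$. □

Combining Props. 1 and 2 gives the complexity bound.

**Proposition 3.** *In the model of Sect. 1, with probability at least $1-\eta$, the method of Sect. 2 returns an $\bar\epsilon$-solution after $O(N\bar\gamma\hat\Gamma T)$ price rises and $O(N^3A\bar\gamma\hat\Gamma T)$ flow pushes, where $T=1+\lceil\log_2(P/\bar\epsilon)\rceil$.*

*Whenever (P), with the nominal supplies $\bar s$, has an optimal flow-price pair with prices in $[-P/2,P/2]$, the surplus $\bar g$ of the returned flow with respect to $\bar s$ satisfies*

$$\|\bar g\|_1\le4N\sigma+4AU\bar\epsilon/P.$$

*Proof.* Only the last inequality remains to be shown. Let $\hat x$ be the optimal flow for $\bar s$. The returned flow $x$ minimizes $f(x)+\delta^Tx+P\|g\|_1$ for some $\|\delta\|_\infty\le\bar\epsilon$. Comparing it with $\hat x$ gives

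$$f(x)+P\|g\|_1\le f(\hat x)+2AU\bar\epsilon+PN\sigma.$$

The bound on the optimal prices gives $f(x)\ge f(\hat x)-(P/2)\|\bar g\|_1$. Since $\|g\|_1\ge\|\bar g\|_1-N\sigma$, the inequality follows. □

Under this price condition, the method therefore meets any prescribed tolerances on complementary slackness and on flow conservation, for arbitrary nominal supplies, with a bound polynomial in the logarithms of those tolerances. For gains uniform on $[1-\beta,1+\beta]$, the dependence on $1/\beta$ is polynomial, however close to 1 the gains of individual cycles may be.

## 5. Three examples

In each example $P=1$, $n\ge3$, the costs are linear, and $N,A,\Lambda,\phi$ are all $O(n)$. Random quantities are uniform on the stated intervals. "Range" refers to the domain of $h_e$.

**Example 1 (restarting without a shift).** We show that a stage started from the prices of a $2\epsilon$-solution, as in [17], can be exponentially long.

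Take a path $0,1,\dots,n$ whose arcs $(k,k+1)$ have range $[0,4^{n+3}]$. Add a node $v$ and an arc $(1,v)$ with range $[-4^{n+5},4^{n+5}]$. All gains lie in $[2,3]$ and all costs in $[-1/4,1/4]$. Let $\sigma=1$, $\bar s_0=4^{n+3}$, $\bar s_n=-4^{n+2}$, $\bar s_v=0$, and $\bar s_k=1$ for $0<k<n$.

Flow conservation at the nodes other than 0 determines flows strictly inside their bounds, and leaves $g_0>0$. So $p_0^*=1$ and $t_e(p^*)=c_e$ on every arc. All other optimal prices have magnitude at most $5/8$.

Let $\epsilon\le2^{-n}$, and write $d_k:=p_k-p_k^*$. Set $d_{n-1}=2\epsilon/3$, $d_n=8\epsilon/(3\gamma_{(n-1,n)})$, and $d_k=0$ otherwise. These prices form a $2\epsilon$-solution with $x^*$. Start from them, with any flow satisfying ε-CS, and run Step 2 without its failure test.

At the end, each node $0<k<n$ either has price 1 or has nonpositive surplus. In the first case $d_k\ge3/8$. In the second case, for $k>1$, the arc $(k,k+1)$ carries positive flow, so ε-CS gives

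$$d_k\ge\gamma_{(k,k+1)}d_{k+1}-\epsilon.$$

The same holds for $k=1$ if the flow on $(1,v)$ is nonpositive. If that flow is positive, then $g_v>0$, so $p_v=1$, and ε-CS gives $d_1\ge3/4-\epsilon$. Since $d_n$ has not decreased, downward induction gives $d_k\ge\epsilon+2^{n-k}\epsilon/3$ for $0<k<n$.

When node 1 has positive surplus, the flow on $(1,v)$ is below its upper bound. When $v$ has positive surplus, that flow is above its lower bound. Hence $t_{(1,v)}(p)-c_{(1,v)}$ stays in $[-\epsilon,\epsilon]$, and each rise of $p_1$ is at most $2\epsilon$. Every execution from this start therefore makes at least $2^{n-2}/3$ price rises.

**Example 2 (negative gains).** Take nodes $0,\dots,n$, with $\bar s_k=4^{n-k}$ and $\sigma=1/4$. Join $k+1$ to $k$ by two arcs with range $[0,4^{n+1}]$, costs $c,c'\in[0.6,0.7]$, and gains $\gamma\in[1.4,1.5]$ and $\gamma'\in[-1.5,-1.4]$. Set

$$p_0=1,\qquad p_{k+1}=\min\{\gamma p_k+c,\ \gamma'p_k+c'\}\in[-0.9,0.7].$$

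Let each node $k\ge1$ send its net supply along an arc attaining the minimum. By downward induction, the net supply of node $k$ lies between $4^{n-k}/4$ and $2\cdot4^{n-k}$. So this pair is 0-optimal.

Each step of the price recursion is piecewise linear, with slopes of magnitude at least $1.4$. Adding ε to the costs of both arcs leaving node 1 therefore shows that, almost surely, $D(\epsilon)\ge1.4^{n-1}\epsilon$ for all small ε. Thus Prop. 2 does not extend to gains of both signs.

**Example 3 (fixed gains).** Random costs and capacities alone do not suffice, even for positive gains. The network below is a two-rail version of the Klee–Minty cube [10], in the spirit of Zadeh's examples [18].

Let $\kappa:=(n-1)/(2n)$, $r_k:=(\kappa/2)^k$, and $\sigma:=8^{-n-1}$. The nodes are $k^+$ and $k^-$ for $0\le k\le n$. Their nominal supplies are $-r_k$ and $r_k$, respectively, for $k\ge1$, and zero for $k=0$. There are three kinds of arcs:

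- For $k<n$, arcs $(k^\pm,(k+1)^+)$ have range $[0,8]$, gain κ, and cost within $1/(4n)$ of $1/2$.
- For $k<n$, arcs $((k+1)^-,k^\pm)$ have range $[0,8]$, gain $1/\kappa$, and cost $c$ with $\kappa c$ within $1/(4n)$ of $1/2$.
- The arc $(0^-,0^+)$ has range $[-4,4]$, gain 1, and cost $c_0\in[-2,2]$.

Given prices in $[-1,1]$ at layer $k+1$, the inequalities $t_e(p)\le c_e$ on the first two kinds of arcs give each node of layer $k$ an upper price bound in $(0,1)$ and a lower price bound in $(-1,0)$.

Send $y\in[-1,1]$ along $(0^-,0^+)$. In each layer $k<n$, let the node with positive net supply send it to $(k+1)^+$ and take its upper price. Let the other node draw its deficit from $(k+1)^-$ and take its lower price. With nominal supplies, the net supplies of $k^\pm$ are $\pm r_k\xi_k$, where

$$\xi_0=y,\qquad\xi_{k+1}=2|\xi_k|-1.$$

The set $\{y\mid|\xi_n|\le1/2\}$ consists of $2^n$ disjoint intervals. On each such interval $J$ we have $|\xi_k|\ge2^{k-n-1}$ for $k<n$, since $\xi_k=0$ would give $|\xi_n|=1$. The supply perturbation changes each net supply by at most $2\sigma$. It therefore changes no sign in the layers $k<n$, and no sign in layer $n$ at the endpoints of $J$.

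As $y$ crosses $J$, the surpluses of $n^+$ and $n^-$ are affine in $y$ and change sign in opposite directions. The prices compatible with (2) thus realize every value of $p_{n^+}-p_{n^-}$ in $[-2,2]$. The difference $p_{0^-}-p_{0^+}$ is an affine function of this value with slope $\pm\kappa^n$, so it covers an interval $I_J\subset[-2,2]$ of length $4\kappa^n$. The constructed pair is 0-optimal when $c_0=p_{0^-}-p_{0^+}$.

The optimal $y$ is monotone in $c_0$, so the intervals $I_J$ have disjoint interiors. Their total length is $4(1-1/n)^n\ge1$. With probability at least $1/4$, the cost $c_0$ is interior to one of them, and then

$$D(\epsilon)\ge\kappa^{-n}\epsilon/2\ge2^{n-1}\epsilon$$

for all small ε. Thus Prop. 2 fails without randomness in the gains.

## References

1. Bach, E., Black, A.E., Huiberts, S., Kafer, S. (2025): Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613
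2. Beier, R., Vöcking, B. (2006): Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881
3. Bertsekas, D.P., Polymenakos, L.C., Tseng, P. (1997): An ε-relaxation method for separable convex cost network flow problems. SIAM J. Optim. **7**, 853–870
4. Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H., Rösner, C. (2015): Smoothed analysis of the successive shortest path algorithm. SIAM J. Comput. **44**, 1798–1819
5. Cornelissen, K., Manthey, B. (2015): Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. arXiv:1504.08251
6. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A. (2024): A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In: Proceedings of the 56th ACM Symposium on Theory of Computing, 1561–1572
7. Demange, G., Gale, D., Sotomayor, M. (1986): Multi-item auctions. J. Polit. Econ. **94**, 863–872
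8. Dunagan, J., Spielman, D.A., Teng, S.-H. (2011): Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350
9. Jiang, S., Li, L., Sidford, A., Zhang, C. (2026): Two-sparse finite-sum optimization. arXiv:2612.06765
10. Klee, V., Minty, G.J. (1972): How good is the simplex algorithm? In: Inequalities III, Shisha, O., ed., Academic Press, New York, 159–175
11. Mignot, F. (1976): Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185
12. Minty, G.J. (1962): Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346
13. Rockafellar, R.T. (1970): Convex Analysis. Princeton University Press, Princeton
14. Spielman, D.A., Teng, S.-H. (2004): Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463
15. Stein, E.M. (1970): Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton
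16. Topkis, D.M. (1978): Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321
17. Tseng, P., Bertsekas, D.P. (2000): An ε-relaxation method for separable convex cost generalized network flow problems. Math. Program. **88**, 85–104
18. Zadeh, N. (1973): A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5**, 255–266
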